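# Truthful Approximation Schemes for Thread Assignment and Resource Allocation on Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *assign and allocate (AA)* problem of Lai et al., each thread is placed on one server and given part of that server's resource, with the goal of maximizing total utility. In a cloud, the utility functions belong to customers, who may misreport them. We show that removing the incentive to do so costs an arbitrarily small fraction of the optimal utility. For one resource type and every fixed $\varepsilon>0$, we give a randomized mechanism with payments that is truthful for every outcome of its coins and obtains at least $1-\varepsilon$ times the optimal utility in expectation. It allows arbitrary nondecreasing utility functions and any number of servers with arbitrary capacities. It uses only value queries, and its running time is polynomial with capacities written in binary. Utilities may also depend on which of a fixed number of hardware classes a server belongs to. We also give deterministic truthful approximation schemes in three settings: concave utilities on arbitrary servers, explicitly listed utilities on servers with a fixed number of distinct capacities, and concave utilities of a fixed number of resource types on identical servers.

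## I. Introduction

Lai et al. [1] introduced the AA problem to treat two decisions together: which server runs each thread, and how much resource the thread receives there. For identical servers they obtained approximation ratios $2(\sqrt2-1)$ for concave utilities and $1/2$ for nonconcave ones. They also gave a heuristic for several resource types, and left servers of different capacities open.

One of their applications is a cloud in which threads are virtual machines and utilities state what customers are willing to pay. There the provider must ask for the utilities, and an approximation ratio says little unless the answers are honest. The provider therefore needs a *truthful mechanism*, which is an algorithm together with prices under which no customer gains by lying. Vickrey–Clarke–Groves (VCG) prices achieve this for an exact algorithm, but AA is NP-hard [1], and these prices generally fail for approximation algorithms [2].

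Truthful approximation schemes are known for one server, but the obvious reductions to that case fail. Pooling the servers can sell allocations that do not fit: two servers have enough total resource for three threads that each need $2/3$ of a server, yet can run only two. Auctioning the servers one at a time loses truthfulness. Suppose three customers value a whole server at 10, 9 and 1, and two servers are sold in successive second price auctions. The first customer pays 9 if she is honest, and pays 1 if she reports 2.

This paper gives truthful approximation schemes for any number of servers. Our contributions are as follows, where $\varepsilon>0$ is any fixed constant.

1. Our main result is a universally truthful polynomial time mechanism with expected ratio $1-\varepsilon$, for one resource type, arbitrary capacities and arbitrary nondecreasing utilities given by value queries (Theorem VII.5).
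2. For concave utilities of one resource and arbitrary capacities, we give a deterministic truthful polynomial time mechanism with ratio $1-\varepsilon$ (Theorem V.1).
3. We obtain the same deterministic guarantee for arbitrary explicitly listed utilities when the number of distinct capacities is fixed. With unrestricted capacities we obtain it in quasi-polynomial time (Theorem VI.2).
4. We extend the main result to a fixed number of hardware classes, and the concave result to a fixed number of resource types on identical servers (Theorems VIII.1 and VIII.2).

In particular, each of the three models in [1] has a deterministic truthful approximation scheme when the number of resource types is fixed. To our knowledge, the best previous truthful ratio for an unbounded number of arbitrary servers was $1/2-\varepsilon$, for customers who each want a single amount [9].

The main result has two new ingredients. The first is a polynomial time packing test that continues to accept when allocations are decreased, and that accepts almost all the utility of any feasible allocation. It allows exact optimization, which truthfulness needs, although packing is NP-hard. The second is an exchange argument showing that a random sample of the customers determines polynomially many ways to cut the servers into slots, one of which is nearly optimal for the other customers.

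Section II discusses related works and Section III defines the model. Section IV develops the packing test. Sections V and VI give the deterministic mechanisms, and Section VII proves the main result. Section VIII gives the extensions, and Section IX concludes.

## II. Related Works

If each thread has positive utility only from one threshold amount onward, and constant utility thereafter, the threads are called *single-minded* and AA is the multiple knapsack problem. Chekuri and Khanna [3] gave a polynomial time approximation scheme (PTAS) for it. They also showed that there is no fully polynomial scheme for two knapsacks unless P = NP. With explicitly listed utilities, AA is the multiple-choice multiple knapsack problem, for which Fairstein, Kulik and Shachnai [4] gave a randomized PTAS by rounding a linear program. Thus the ratio $1-\varepsilon$ is already known when incentives are ignored.

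With one server, AA is a multi-unit auction. Briest, Krysta and Vöcking [5] gave a truthful fully polynomial scheme for single-minded bidders. Dobzinski and Nisan [6] gave a deterministic truthful PTAS for explicitly listed utilities. They also proved that a mechanism that optimizes over a fixed range cannot beat $1/2$ for general utilities with polynomially many queries. Dobzinski and Dughmi [7] gave a scheme that is truthful in expectation, and Vöcking [8] gave a universally truthful PTAS using value queries. Theorems VI.2 and VII.5 extend the schemes of [6] and [8] to many servers.

For many servers, Chekuri and Gamzu [9] gave the truthful $(1/2-\varepsilon)$-approximation mentioned above. Fadaei and Bichler [10] obtained ratio $1-1/e$, truthfully in expectation, for a generalized assignment problem with public sizes.

We use several known techniques. Our rounding combines linear grouping [11] with shifting [12]. Guessing a constant amount of information for each of logarithmically many value classes follows [3], and excluding a sample of bidders in order to learn from them follows [13]. Two devices in Section VII are adapted from Vöcking [8]. One is a fee that favors amounts with many trailing binary zeros. The other lets each bidder's fee scale be set by the other bidders, and builds on the consensus estimates of [14].

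## III. Model

There are $n\ge2$ threads and $m$ servers with integer capacities $C_1\ge\dots\ge C_m$. We write $C=C_1$, and set $C_j=0$ for $j>m$. Thread $i$ has a nondecreasing utility function $f_i:\{0,\dots,C\}\to\mathbb Q_{\ge0}$ with $f_i(0)=0$. When utilities are concave, we treat the resource as divisible, so their domain is $[0,C]$.

An *allocation* $x=(x_1,\dots,x_n)$ is *packable* if each thread can be assigned to one server without exceeding any capacity. Let $F^*$ be the maximum of $\sum_i f_i(x_i)$ over packable allocations. A *value query* returns $f_i(x)$ for given $i$ and $x$. Polynomial time means polynomial in $n$, $m$, $\log C$ and the bit length of the utility values.

A mechanism receives reported utility functions from the class under consideration, and outputs an allocation, a packing and payments $p_i$. It is *truthful* if reporting $f_i$ maximizes $f_i(x_i)-p_i$, whatever the others report. A randomized mechanism is *universally truthful* if this holds for every outcome of its coins. All our payments come from the following standard form of the VCG rule.

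**Lemma III.1.** *Let $\mathcal R$ be a set of allocations closed under decreasing coordinates, and let $\pi\ge0$ be a fee function with $\pi(0)=0$. Suppose neither depends on the report of thread $i$. Put $g_j=f_j-\pi$, and let $x$ maximize $\sum_j g_j(x_j)$ over $\mathcal R$. If $i$ receives $x_i$ and pays*
$$p_i=\pi(x_i)+\max_{x'\in\mathcal R}\sum_{j\ne i}g_j(x'_j)-\sum_{j\ne i}g_j(x_j),$$
*then an honest report is optimal for $i$, and gives $0\le p_i\le f_i(x_i)$.*

*Proof.* The thread's utility minus its payment equals $\sum_jg_j(x_j)$, evaluated with its true function, minus a term that it cannot influence. An honest report maximizes this sum. The bound $p_i\ge0$ is immediate. The bound $p_i\le f_i(x_i)$ holds because the displayed maximum is attained with $x'_i=0$. ∎

The payment is computed by repeating the optimization with $f_i$ replaced by zero.

A *list* is a finite multiset of nonnegative numbers, written $b_1\ge b_2\ge\cdots$ and padded with zeros. We write $a+b$ for the multiset union. We say $b$ *dominates* $a$, written $a\preceq b$, if $a_r\le b_r$ for all $r$. Equivalently, the entries of $a$ can be matched to distinct entries of $b$ that are at least as large.

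A *layout* is a list whose entries we regard as slots, each able to hold one thread. The best allocation dominated by a layout is found by maximum weight matching. By Lemma III.1 with $\pi=0$, exact optimization over a family of packable layouts that is independent of the reports gives a truthful mechanism.

Throughout, $q\ge16$ is a power of two chosen according to $\varepsilon$, and $O_q(\cdot)$ hides factors depending on $q$.

## IV. A Monotone Packing Test

We begin with three elementary facts.

**Fact IV.1.**

*(a) A packable list with at most $k$ nonzero entries can be packed on the first $k$ servers.*

*(b) If the sum of a list is at most the total capacity of $k+1$ bins, then all but at most $k$ entries can be packed in them.*

*(c) Let $\kappa$ be the largest entry of a list $Y$. If $B$ dominates $Y$ together with $k$ more copies of $\kappa$, then $B$ still dominates $Y$ after at most $k$ entries of $B$ are removed.*

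For (a), move the contents of the $j$'th occupied server to server $j$. For (b), lay the entries end to end across the bins and discard those cut by a boundary. For (c), the $r$'th remaining entry is at least $B_{r+k}\ge Y_r$.

### A. Staircases

Let $R=4^q$. For an *offset* $o\in\{0,\dots,q-1\}$, put
$$M_0=0,\qquad M_t=4^oR^{t-1}\quad(t\ge1).$$
We divide the positions of a list into *rows*, and the rows into *layers*. Layer 0 consists of the first $M_1$ positions, each forming its own row. For $t\ge1$, layer $t$ consists of the next $R-4$ rows, each with $M_t$ positions. A *staircase* is an offset together with a list that is constant on each row.

At least $M_t/2$ positions precede layer $t$. So the first $n$ positions meet $O_q(\log n)$ rows, each of length at most $2n$. There are at most $2^{a+b}$ monotone sequences of length $a$ over $b$ values, which gives the following.

**Lemma IV.2.** *For any set of $O_q(\log n)$ numbers, there are $n^{O_q(1)}$ staircases that have at most $n$ nonzero entries, all from this set.*

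Given a list $b$ and an offset, define the staircase $b^\downarrow$ as follows. Layer 0 is $b_1,\dots,b_{M_1}$. The rows of layer $t\ge1$ have the values $b_{kM_t}$, for $k=4,\dots,R-1$.

**Lemma IV.3.** *For every offset, $b^\downarrow\preceq b$. If the entries of $b$ carry nonnegative weights, then for some offset $b^\downarrow$ dominates a sublist of $b$ with at least a $1-1/q$ fraction of the weight.*

*Proof.* The row with value $b_{kM_t}$ is dominated by the entries of $b$ in positions $((k-1)M_t,kM_t]$. These intervals are disjoint from each other and from $[1,M_1]$, so $b^\downarrow\preceq b$.

The same row dominates the entries in positions $(kM_t,(k+1)M_t]$. Hence $b^\downarrow$ dominates the sublist outside the intervals $(M_t,4M_t]$, $t\ge1$. These are the intervals $(4^e,4^{e+1}]$ with $e\equiv o\pmod q$. They are disjoint for different offsets, so for some offset they carry at most a $1/q$ fraction of the weight. ∎

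### B. The test

Let $Y_t$ be layer $t$ of a staircase, and let $Y_t^+$ be $Y_t$ together with $M_t$ more copies of its largest entry. Let
$$V_t=\sum_{j\le M_t}C_j-\sum_{s<t}\operatorname{sum}(Y_s).$$
This is the space left on the first $M_t$ servers if they hold all earlier layers. The test treats this space as one bin, and the additional copies compensate for doing so.

**Definition IV.4.** A staircase *passes* if, for every nonzero layer $t$, we have $V_t\ge0$ and $Y_t^+$ can be packed into servers $M_t+1,\dots,M_{t+1}$ and one extra bin of capacity $V_t$. A list is *certified* if it is dominated by a staircase that passes.

**Lemma IV.5.** *We can decide in polynomial time whether a staircase passes, and if so pack it on the servers. If a staircase passes, so does every staircase with the same offset that it dominates.*

*Proof.* The list $Y_t^+$ has at most $R$ distinct values. So each condition can be decided exactly by dynamic programming over the bins, where the state records how many entries of each value remain. Decreasing a staircase decreases $Y_t^+$ and increases $V_t$, which proves the last claim.

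We pack the layers in order. Layer 0 is packed on the first $M_1$ servers by its condition. Suppose the layers before $t\ge1$ are packed on the first $M_t$ servers, leaving total free space $V_t$. Take the packing of $Y_t^+$ from the test, and move the contents of the extra bin into this free space. By Fact IV.1(b), at most $M_t$ entries are discarded. By Fact IV.1(c), the remaining entries dominate $Y_t$. Thus the layers up to $t$ are packed on the first $M_{t+1}$ servers. ∎

**Lemma IV.6.** *If $b$ is packable, then $b^\downarrow$ passes for every offset.*

*Proof.* The condition for layer 0 is Fact IV.1(a). Fix $t\ge1$, and let $B$ consist of the entries of $b$ in positions $(M_t,M_{t+1}]$. The entries in $(3M_t,(R-1)M_t]$ dominate $Y_t$. The $2M_t$ entries in $(M_t,3M_t]$ are each at least $b_{4M_t}$, the largest entry of $Y_t$. So $B$ dominates $Y_t^+$ together with $M_t$ further copies of this entry. By Fact IV.1(c), it suffices to pack all but $M_t$ entries of $B$ into the bins of the test.

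Let $V'=\sum_{j\le M_t}C_j-\sum_{r\le M_t}b_r$. Fact IV.1(a) gives $V'\ge0$. The layers before $t$ are dominated by $b_1,\dots,b_{M_t}$, so $V_t\ge V'$.

Now pack $b_1,\dots,b_{M_{t+1}}$ on the first $M_{t+1}$ servers, and remove the first $M_t$ entries. On servers $M_t+1,\dots,M_{t+1}$ this leaves at most $M_t$ holes, of total size $\Delta$, say. The entries of $B$ lying on the first $M_t$ servers have sum at most $V'+\Delta$. Move them into the holes and the extra bin. By Fact IV.1(b), at most $M_t$ are discarded. ∎

**Corollary IV.7.** *Certified lists have the following properties.*

*(a) They can be recognized and packed in polynomial time.*

*(b) A list dominated by a certified list is certified.*

*(c) Every packable list with nonnegative weights has a certified sublist with at least a $1-1/q$ fraction of the weight. In particular, the one-entry list $(C)$ is certified.*

*Proof.* For (a), form for each offset the smallest dominating staircase, by raising each row to its first entry, and apply Lemma IV.5. Part (b) holds by definition. Part (c) follows from Lemmas IV.3 and IV.6. ∎

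## V. Mechanism for Concave Functions

For concave utilities, a polynomial family of layouts can be fixed before any report is seen. Let $G$ be the set of numbers $\frac{C}{qn}(1+1/q)^j$, $j\ge0$, that are at most $C$. The mechanism optimizes over all passing staircases with at most $n$ nonzero entries, all from $G$.

**Theorem V.1.** *For concave utilities of one resource, arbitrary capacities and any fixed $\varepsilon>0$, AA has a deterministic truthful polynomial time mechanism with total utility at least $(1-\varepsilon)F^*$.*

*Proof.* We have $|G|=O_q(\log n)$. Truthfulness and the running time follow from Lemmas III.1, IV.2 and IV.5.

Multiply an optimal allocation by $1-1/q$. This leaves at least $C/q$ free on server 1. Raise each amount below $C/(qn)$ to that value, and move its thread to this free space. Then round every amount down to $G$. The result $b$ is packable. By concavity, each thread keeps at least $(1-1/q)^2$ of its utility.

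By Lemmas IV.3 and IV.6, some $b^\downarrow$ is in the family and yields utility at least $(1-3/q)F^*$. Take $q\ge3/\varepsilon$. ∎

## VI. Mechanism for Explicitly Listed Functions

In this section each $f_i$ is given by its *breakpoints*, the amounts at which it increases, and its values there. Running times may be polynomial in the length of this description. Suppose the servers have $T$ distinct capacities, where $T$ is fixed.

A *window* is a set
$$\bigl\{\lfloor(1+1/q)^j\rfloor:\ j_0\le j\le j_0+\lceil\log_{1+1/q}n\rceil\bigr\},\qquad 0\le j_0\le\lceil\log_{1+1/q}C\rceil .$$
Let $K=T\bigl(2+2R\lceil\log_2(10q^2T)\rceil\bigr)$. Call an integer staircase with at most $n$ nonzero entries *simple* if at most $K$ of its distinct nonzero values lie outside some union of $T$ windows. The mechanism optimizes over all simple staircases that pass.

**Lemma VI.1.** *Some simple passing staircase yields utility at least $(1-3/q)F^*$.*

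*Proof.* Let the distinct capacities be $c_1>\dots>c_T$, put $c_{T+1}=0$, and let $\mu_a$ be the number of servers with capacity at least $c_a$. In an optimal solution, let *band* $a$ consist of the amounts in $(c_{a+1},c_a]$. These lie on the first $\mu_a$ servers. We change the solution in three steps.

First, for $a=1,\dots,T$, we empty and reserve the $\lfloor\mu_a/(2qT)\rfloor$ servers of least utility among the unreserved servers in $1,\dots,\mu_a$. At least $\mu_a/2$ servers are available for this choice. So each $a$ costs at most $F^*/(qT)$.

Next, consider a band with more than $5q\mu$ amounts, where $\mu=\mu_a$. Call its $5q\mu$ largest amounts the *head* and the rest the *tail*. Let $z$ be the smallest amount in the head, and let $\sigma$ be the sum of the tail. Delete the $5\mu$ head threads of least utility. Number the tail in nonincreasing order of amount, and delete the residue class modulo $q$ of least utility. Together these deletions cost at most a $1/q$ fraction of the band's utility.

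Each deleted tail amount is at least as large as the next $q-1$ amounts, so the deleted tail amounts sum to at least $\sigma/q-z$. Take the window with the least $j_0\ge0$ such that $(1+1/q)^{j_0}\ge z/n$. Raise each surviving tail amount $s$ to the least window element that is at least $s$, or to $z$ if this is smaller. The new amount is at most $(1+1/q)s+2z/n$. So the new tail has sum at most
$$(1+1/q)\bigl((1-1/q)\sigma+z\bigr)+2z\le\sigma+4z .$$
With the old tail and the deleted head threads removed, the unreserved servers among the first $\mu$ have free space at least $\sigma+5\mu z$. Insert the new tail one amount at a time. At least $\mu z$ space is always free, so some server has room for the next amount.

Finally, move the largest amounts of band $a$ to the servers reserved for $a$, one per server, and raise them to $c_a$.

The resulting list $b$ is packable and has utility at least $(1-2/q)F^*$. An amount in band $a$ equals $c_a$, equals $z$, or lies in the band's window, unless its position within the band is in $(\mu_a/(2qT),5q\mu_a]$. In $b$, these exceptional positions lie in an interval of the form $[r,10q^2Tr]$.

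Any interval $[r,2r]$ meets at most two of the intervals $(M_t,M_{t+1}]$, and $b^\downarrow$ reads fewer than $R$ positions from each of those. Hence $b^\downarrow$ is simple. Lemmas IV.3 and IV.6 complete the proof. ∎

**Theorem VI.2.** *For explicitly listed nondecreasing utilities of one resource and any fixed $\varepsilon>0$, AA has a deterministic truthful mechanism with total utility at least $(1-\varepsilon)F^*$. For input length $N$, it runs in time polynomial in $N$ if the number of distinct capacities is fixed, and in time $N^{O_\varepsilon(\log n)}$ in general.*

*Proof.* The family of layouts is independent of the reports, so it remains to optimize over it exactly. Take an optimal simple passing staircase and its windows. Lower each entry to the largest number not above it that is zero, a window element or a breakpoint of some thread. No thread's utility for any slot changes. This map is monotone and fixes the window elements, so the result is a simple staircase. It passes by Lemma IV.5.

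It therefore suffices to try all choices of $T$ windows and at most $K$ breakpoints, and all staircases over these values. By Lemma IV.2, this takes polynomial time. Lemma VI.1 gives the ratio for $q\ge3/\varepsilon$.

For unrestricted capacities, use all passing integer staircases with at most $n$ nonzero entries. Lemmas IV.3 and IV.6 give the ratio. By the same lowering argument, we need only try zero or a breakpoint for each of $O_q(\log n)$ rows. ∎

## VII. Mechanism for Arbitrary Functions

We now allow arbitrary capacities, and arbitrary utilities given by value queries. Two difficulties arise. There are logarithmically many slot sizes to choose, which makes the search above superpolynomial. Also, a few very valuable threads may need precise amounts, and their functions may have exponentially many breakpoints. We handle the first difficulty by sampling and the second by fees.

### A. Mechanism description

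Let $v_i=f_i(C)$ and $H=qn$. We first define an optimization problem for a given *scale* $\Lambda>0$ and set $S$ of *sampled* threads.

*Levels.* Let $w_\ell=\Lambda(1+1/q)^\ell$ for $0\le\ell\le h$, where $h$ is the largest index with $w_h<H^q\Lambda$. Thus $h=O_q(\log n)$. The *demand* $\delta_i(\ell)$ is the least $x$ with $f_i(x)\ge w_\ell$, or $\infty$ if there is none. It is found by binary search. The *$\ell$-order* lists the threads by increasing $\delta_i(\ell)$, with ties broken by index.

*Layouts.* A *blueprint* consists of the following:

- numbers $D_0\ge\dots\ge D_h$, each zero or a power of two that is at most $n$;
- for each $\ell$ with $D_\ell>0$, a multiset $E_\ell$ of at most $2q^2$ integers from $[1,2q^5]$.

For every $e\in E_\ell$, the blueprint's layout has $q^2D_\ell$ slots whose size is the $(eD_\ell)$'th smallest demand $\delta_j(\ell)$ among $j\in S$. We skip the blueprint if one of these demands does not exist or is infinite. The sequence $(D_\ell)$ is monotone and each $E_\ell$ has $O_q(1)$ possibilities, so there are $n^{O_q(1)}$ blueprints.

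*Range.* Let $\mathcal R(\Lambda,S)$ consist of the allocations $x$ that are zero on $S$ and for which there are a blueprint layout $P$ and a set $J$ of at most $q^4$ threads such that
$$(x_j)_{j\notin J}\preceq P\qquad\text{and}\qquad P+(x_j)_{j\in J}\text{ is certified.}$$
By Corollary IV.7, this range is closed under decreasing coordinates and all its members are certified. Using the empty layout, it also contains each allocation that gives $C$ to one unsampled thread and nothing to the others.

*Fees.* Let $\beta=\lfloor\log_2C\rfloor+1$, and let $\nu(x)$ be the number of trailing binary zeros of $x\ge1$. Put
$$\pi(0)=0,\qquad \pi(x)=\Lambda\bigl(2-\nu(x)/\beta\bigr)\in(\Lambda,2\Lambda]\quad(1\le x\le C).$$
Let $\mathrm{Best}(\Lambda,S)$ be a maximizer of $\sum_j(f_j(x_j)-\pi(x_j))$ over $\mathcal R(\Lambda,S)$, computed by the deterministic procedure in Lemma VII.4.

*Scales.* Given $\theta\in\{0,\dots,q-1\}$ and $a>0$, let $k$ be the largest integer with $k\equiv\theta\pmod q$ and $H^k\le a$. We say $a$ is *blocked* if $a<H^{k+1}$. Otherwise we set $\Lambda(a)=H^k$, so that
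$$H\Lambda(a)\le a<H^q\Lambda(a).\tag{1}$$
For uniform $\theta$, each $a>0$ is blocked with probability $1/q$.

**Mechanism 1**

1. Choose $\theta$ uniformly. Put each thread in $S$ independently with probability $1/q$.
2. For each thread $i$, let $a_i=\max_{j\ne i}v_j$, and apply the first rule that fits.
   - If $a_i=0$, give $i$ the amount $C$ if $v_i>0$, and nothing otherwise. Charge nothing.
   - If $i\in S$ or $a_i$ is blocked, give and charge nothing.
   - Give $i$ its coordinate of $\mathrm{Best}(\Lambda(a_i),S)$, and charge it as in Lemma III.1.
3. Pack the resulting allocation using Corollary IV.7(a).

### B. Truthfulness and feasibility

**Lemma VII.1.** *Mechanism 1 is universally truthful.*

*Proof.* Fix $\theta$, $S$ and the other reports. Thread $i$ cannot influence which rule applies to it, and honesty is clearly optimal under the first two. Under the third, $i\notin S$. The range and fees then depend only on $a_i$ and the reports of $S$, so Lemma III.1 applies. ∎

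Different threads may use different scales, so we must check that their amounts fit together. For the analysis, name the threads so that $v_1\ge v_2\ge\cdots$. Then $a_1=v_2$, and $a_j=v_1$ for all $j\ne1$.

**Lemma VII.2.** *The allocation produced in step 2 is certified.*

*Proof.* If $v_2=0$ or $v_1$ is blocked, only thread 1 can receive anything. Otherwise, let $\Lambda=\Lambda(v_1)$. If $v_2$ is blocked or $\Lambda(v_2)=\Lambda$, the allocation is dominated by $\mathrm{Best}(\Lambda,S)$.

In the remaining case $\Lambda(v_2)\le\Lambda/H^q$, so (1) gives
$$v_2<\Lambda\le v_1/H.\tag{2}$$
At scale $\Lambda$, the fee for any positive amount exceeds the utility of every thread $j\ne1$. So again only thread 1 can receive anything. ∎

### C. Analyzing the sampled layouts

The next lemma is the core of the analysis. A slot size taken from an arbitrary optimal solution may be the demand of any thread, and naming that thread takes $\log n$ bits. We show that the $r$'th most valuable slot can be given to one of the first $qr$ threads in its level's order. A constant number of bits per level then suffices.

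**Lemma VII.3.** *Fix $\Lambda$ with $H\Lambda\le v_1<H^q\Lambda$. Then*
$$\mathbb E_S\Bigl[\max_{x\in\mathcal R(\Lambda,S)}\sum_if_i(x_i)\Bigr]\ge(1-9/q)F^*.$$

*Proof.* We transform an optimal solution in four steps. Only the last depends on $S$.

*Rounding.* Drop the threads whose utility is below $\Lambda$. This costs at most $n\Lambda\le v_1/q\le F^*/q$. For each other thread $i$, take the largest $\ell$ such that $w_\ell$ is at most its utility, and reduce its amount to $\delta_i(\ell)$. We say that $i$ holds an *entry* of level $\ell$, size $\delta_i(\ell)$ and *worth* $w_\ell$. The worth is at least $1-1/q$ times the original utility.

By Corollary IV.7(c), we can keep a certified set of entries with total worth $W\ge(1-3/q)F^*$. Number these entries by worth, $u_1\ge u_2\ge\cdots$, with $u_r=0$ beyond the last. Let $N_\ell$ be the number of them with level at least $\ell$. The numbering and the $N_\ell$ stay fixed from now on. Summing a geometric series for each entry gives
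$$\sum_\ell w_\ell N_\ell\le(q+1)W.\tag{3}$$

*Exchanging.* Process the entries in the order $r=1,2,\dots$, skipping any that have been cancelled. Suppose entry $r$ has level $\ell$, and its holder is not among the first $qr$ threads in the $\ell$-order. If one of those threads holds no entry, choose it. Otherwise they hold $qr$ distinct entries, so one of them holds an entry numbered at least $qr$. Choose that thread and cancel its entry. In either case, transfer entry $r$ to the chosen thread, and reduce its size to that thread's demand at level $\ell$.

Each thread still holds at most one entry. Sizes only decrease, so the list remains certified. Since $qr>r$, an entry is never touched after it has been processed. The cancelled worth is at most
$$\sum_{r\ge1}u_{qr}\le W/q.$$
Let $X_\ell$ be the final set of holders at level $\ell$. An entry of level $\ell$ has number at most $N_\ell$. Hence $|X_\ell|\le N_\ell$, and $X_\ell$ lies within the first $qN_\ell$ positions of the $\ell$-order.

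*Grouping.* Set $D_\ell=0$ if $N_\ell<q^4$. Otherwise let $D_\ell$ be the largest power of two that is at most $N_\ell/q^4$, so that $N_\ell<2q^4D_\ell$. This sequence is nonincreasing.

For each level with $D_\ell>0$, list $X_\ell$ in the $\ell$-order and cut it into consecutive groups of $q^2D_\ell$ threads. Discard the incomplete group at the end and the last complete group, where these exist. Fewer than $2q^2$ groups remain. By (3), the discarded worth is at most
$$\sum_\ell2q^2D_\ell w_\ell\le\frac{2(q+1)W}{q^2}\le\frac{3W}{q}.$$

*Sampling.* Let $J$ be the set of unsampled holders at levels with $D_\ell=0$, and give them the sizes of their entries. By the definition of $N_\ell$, we have $|J|<q^4$.

Consider a remaining group at level $\ell$, and let $p$ be the position of its last thread in the $\ell$-order. Let $s$ be the number of sampled threads in the first $p$ positions, and put $e=\lfloor s/D_\ell\rfloor$. Then $e\le qN_\ell/D_\ell<2q^5$. If $e\ge1$, add $e$ to $E_\ell$, and let $p'\le p$ be the position of the $(eD_\ell)$'th sampled thread. If $e=0$, put $p'=0$.

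This defines a blueprint, with layout $P$. When $e\ge1$, the group has $q^2D_\ell$ slots, and their size is the demand at position $p'$. These slots are dominated by the entries of the next complete group at level $\ell$. That group exists because we discarded the last complete one. Thus $P$, together with the amounts of $J$, is dominated by our certified list.

Give each unsampled member of the group whose position is at most $p'$ its demand, which fits in one of the group's slots. Doing so for every group gives an allocation in $\mathcal R(\Lambda,S)$.

It remains to count the members left out. In expectation, $qD_\ell$ members of the group are sampled. Also, positions $p'+1,\dots,p$ contain fewer than $D_\ell$ sampled threads. Scanning backward from the fixed position $p$, we see that $p-p'$ is bounded by the number of independent trials needed to get $D_\ell$ successes of probability $1/q$. Hence $\mathbb E[p-p']\le qD_\ell$.

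Each group therefore loses at most a $2/q$ fraction of its worth in expectation, and the levels with $D_\ell=0$ lose a $1/q$ fraction. The expected utility is at least
$$(1-2/q)(1-4/q)W\ge(1-9/q)F^*.\qquad∎$$

### D. Running time and approximation ratio

By (1), in every call made for thread $i$ we have $v_j<H^q\Lambda$ for all $j\ne i$. So the next lemma covers all calls, including those for payments.

**Lemma VII.4.** *If at most one thread has $v_j\ge H^q\Lambda$, then $\mathrm{Best}(\Lambda,S)$ can be computed in polynomial time using value queries.*

*Proof.* Let $U=H^q\Lambda$, and let $x$ be any maximizer. We first claim that
$$f_j(x_j)\ge v_j-nU\qquad\text{for all }j\notin S.\tag{4}$$
This is trivial if $v_j<U$. For the exceptional thread, compare $x$ with giving $C$ to that thread alone. We get $f_j(x_j)+(n-1)U\ge v_j-2\Lambda$, which implies (4).

The positive amounts satisfying (4) split into at most $nH^q\beta+2$ intervals on which $\lfloor\beta f_j/\Lambda\rfloor$ is constant. We find these by binary search. Let $Z_j$ contain zero and, for each interval and each $0\le k<\beta$, the smallest multiple of $2^k$ in the interval, if there is one. The set $Z_j$ has polynomial size.

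We next claim that $x_j\in Z_j$. If not, then $x'_j=x_j-2^{\nu(x_j)}$ lies in the same interval as $x_j$, and $\nu(x'_j)>\nu(x_j)$. Replacing $x_j$ by $x'_j$ stays within the range. It lowers the fee by at least $\Lambda/\beta$ and the utility by less than $\Lambda/\beta$, a contradiction.

We can therefore try every blueprint layout $P$, every set $J$ of at most $q^4$ unsampled threads, and every choice of amounts $x_j\in Z_j$ for $j\in J$. Whenever $P+(x_j)_{j\in J}$ is certified, we compute a maximum weight matching of the other unsampled threads to the slots of $P$. The weight of thread $j$ in a slot of size $y$ is
$$\max\{f_j(z)-\pi(z):z\in Z_j,\ z\le y\}.$$
Every allocation found is in the range, and the best one is a maximizer. We break ties in a fixed way. ∎

**Theorem VII.5.** *For arbitrary nondecreasing utilities of one resource given by value queries, arbitrary capacities and any fixed $\varepsilon>0$, AA has a universally truthful polynomial time mechanism with expected total utility at least $(1-\varepsilon)F^*$. For every outcome of its coins, the allocation is feasible and each honest thread pays between zero and its utility.*

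*Proof.* By Lemmas III.1, VII.1, VII.2 and VII.4, only the ratio remains. If $v_2=0$, Mechanism 1 is optimal. Otherwise, with probability at least $1-2/q$, neither $v_1$ nor $v_2$ is blocked. Fix such a $\theta$, and recall that $S$ is independent of it.

Suppose $\Lambda(v_1)=\Lambda(v_2)=\Lambda$. Then the output is $\mathrm{Best}(\Lambda,S)$. The fees of any allocation total at most $2n\Lambda\le2F^*/q$. By Lemma VII.3, the expected utility is at least $(1-11/q)F^*$.

Suppose instead that the scales differ. By (2), $nv_2\le v_1/q$, so $F^*\le(1+1/q)v_1$. With probability $1-1/q$, thread 1 is not sampled. Comparing its maximizer with the allocation that gives it $C$ alone, we then get
$$f_1(x_1)\ge v_1-2\Lambda(v_2)-(n-1)v_2\ge v_1-nv_2\ge(1-1/q)v_1 .$$
So the expected utility is at least $(1-3/q)F^*$.

Averaging over $\theta$ gives at least $(1-13/q)F^*$. Take $q\ge13/\varepsilon$. ∎

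## VIII. Extension to Hardware Classes and Multiple Resource Types

### A. Hardware classes

Suppose the servers are divided into $Q$ classes, such as processor generations. Capacities within a class are arbitrary. Each thread has a separate nondecreasing utility function for each class, and no relation between these functions is assumed.

**Theorem VIII.1.** *Theorem VII.5 holds with any fixed number $Q$ of hardware classes.*

*Proof.* We give the changes to Section VII. Every amount, entry and slot now carries a class. Domination and certification are required in each class separately, using that class's servers, so Corollary IV.7 still holds. Let $v_i$ be the largest utility that thread $i$ can get from one whole server. Wherever a thread was given $C$ alone, it is now given that server. Fees depend only on amounts. The proofs of Lemmas VII.1 and VII.2 are unchanged.

Demands, orders and the multisets $E_\ell$ are defined for each pair of a class and a level, while the numbers $D_\ell$ are shared by all classes. Since $Q$ is fixed, there are polynomially many blueprints. In Lemma VII.4, inequality (4) still holds, and we build a set $Z_j$ for each class.

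In Lemma VII.3, the entries of all classes are numbered together, and $N_\ell$ counts all of them. An entry is exchanged using the order for its own class and level, and the cancelled worth is again at most $W/q$. Groups are formed within each class, so the discarded worth becomes at most $3QW/q$. The sampling step is unchanged. The final ratio is at least $1-(10+3Q)/q$. ∎

Some restriction on $Q$ is needed. With one class per server, the problem contains the generalized assignment problem, which is APX-hard [3].

### B. Multiple resource types

Finally, consider identical servers with $d$ divisible resource types, each scaled to have capacity 1. Each $f_i$ is concave and nondecreasing on $[0,1]^d$, with $f_i(0)=0$.

We use the vector scheduling PTAS of Chekuri and Khanna [15]. For fixed $d$ and $q$, it assigns nonnegative $d$-dimensional vectors to $m$ identical machines in polynomial time, so that the largest load in any coordinate is at most $1+1/q$ times the minimum possible.

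**Theorem VIII.2.** *For concave utilities of a fixed number of resource types, identical servers and any fixed $\varepsilon>0$, AA has a deterministic truthful polynomial time mechanism with total utility at least $(1-\varepsilon)F^*$.*

*Proof.* Let $\rho=1+1/q$. Call a vector *regular* if its coordinates are powers of $\rho$ in $[1/(qdn),2]$ and are within a factor $2qd$ of each other. Regular vectors have the same *shape* if they are proportional. There are $O_{q,d}(1)$ shapes, each with $O_{q,d}(\log n)$ vectors. A multiset of vectors of one shape is described by the list of their largest coordinates.

Choose for each shape a staircase of at most $n$ such vectors. By Lemma IV.2, there are polynomially many choices. Run the vector scheduling algorithm on each choice, and keep those for which it returns load at most $\rho^4$. Dividing their vectors by $\rho^4$ gives a family of feasible layouts that is independent of the reports. We optimize over it by matching and apply Lemma III.1.

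For the ratio, take an optimal allocation $(x_i)$, and let $s_i=\max(\|x_i\|_\infty,1/n)$. The $s_i$ on any server sum to at most $d+1\le2d$. Raise every coordinate of $x_i$ to at least $s_i/(qd)$, and then round it up to a power of $\rho$. The resulting vectors are regular, and all loads are at most $(1+2/q)\rho\le\rho^3$.

Apply Lemma IV.3 to each shape, with the original utilities as weights. This does not increase the minimum possible load, so the resulting choice is kept. In its layout, threads with total original utility at least $(1-1/q)F^*$ can each receive at least $x_i/\rho^4$. By concavity, the total utility is at least $(1-5/q)F^*$. Take $q\ge5/\varepsilon$. ∎

## IX. Conclusion

We showed that with one resource type, AA has a universally truthful approximation scheme for arbitrary nondecreasing utilities and any number of servers of arbitrary capacities. We also gave deterministic truthful schemes for concave utilities on arbitrary servers, for explicitly listed utilities with a fixed number of distinct capacities, and for concave utilities of a fixed number of resource types on identical servers.

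The guarantees concern total utility and say nothing about the provider's revenue. The degrees of our polynomials grow exponentially in $1/\varepsilon$, so the mechanisms are not practical as stated. The main question we leave open is whether explicitly listed utilities admit a deterministic truthful PTAS when capacities are unrestricted. Theorem VI.2 achieves only quasi-polynomial time in that case.
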